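\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uni}{\mathcal{X}}
\newcommand{\mech}{\mathcal{M}}
\newcommand{\cons}{\mathcal{C}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\mypar}[1]{\medskip\noindent\textbf{#1.}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{The Computational Optimality of Factorization Mechanisms\\ in Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well a polynomial-time algorithm can design an $\eps$-locally private mechanism for a given workload of linear queries, under $\ell_2^2$ error in the high-accuracy regime. The answer is an explicit ratio $\rho(\eps)$, which tends to $\pi/2$ as $\eps\to0$ and grows like $e^\eps/(8\eps)$.
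\begin{itemize}
\item The factorization mechanism uses at most $\rho(\eps)+1$ times the optimal number of samples on every workload. The ratio is at most $\rho(\eps)+o(1)$ on workloads of large effective dimension.
\item For every fixed $\eps>0$, approximating the optimal sample complexity within any constant below $\rho(\eps)$ is NP-hard, even on workloads of large effective dimension. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient mechanism achieves such a ratio, even with bias and full interaction.
\end{itemize}
The hard workloads are built from a zero-knowledge constraint system, which lets us compute the collision probabilities of a hash family that may not exist.
\end{abstract}

\section{Introduction}

In the local model of differential privacy~\cite{DMNS,KLNRS}, users randomize their own records before anyone else sees them. The price is a large sample, so it matters which randomizer they use. For linear queries, Edmonds, Nikolov, and Ullman~\cite{ENU} gave a general recipe: factor the workload matrix by semidefinite programming, and privately estimate the mean of the resulting Euclidean vectors. They proved that an approximate version of this \emph{factorization mechanism} is nearly optimal among non-interactive local mechanisms for $\ell_\infty$ error. They also proved optimality for $\ell_2^2$ error in the high-accuracy regime of the central model.

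Their local bounds assume $\eps\le1$ and suppress constants. For larger $\eps$ the recipe can be far from optimal. On a large histogram it loses a factor of order $e^\eps/\eps$ to specialized frequency estimators~\cite{WBLJ,YB}. One might expect a better norm, or a better optimizer, to recover this factor on every workload where it is available. We therefore ask:
\begin{quotation}
\noindent\emph{Can any polynomial-time method for designing locally private mechanisms guarantee more than factorization does?}
\end{quotation}
We answer this in two parts.
\begin{enumerate}
\item We compare the factorization mechanism with all interactive local mechanisms, with sharp constants at every $\eps$.
\item We show that improving on the resulting ratio is NP-hard at every fixed $\eps$. This is our main result.
\end{enumerate}

\subsection{Background: Linear Queries and Factorization Mechanisms}

\mypar{Error and Sample Complexity}
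A workload of $k$ linear queries on a finite universe $\uni$ is a matrix $W\in\R^{k\times\uni}$ with columns $w_x$. Algorithms receive $W$ explicitly. We measure error in the normalized norm $\|y\|^2=\frac1k\sum_j y_j^2$. The squared \emph{population} and \emph{empirical} errors of a mechanism $\mech$ on $n$ users are
\[
\max_\mu\ \E_{X\sim\mu^n}\|\mech(X)-W\mu\|^2
\qquad\text{and}\qquad
\max_{X\in\uni^n}\ \E\Big\|\mech(X)-\frac1n\sum_i w_{x_i}\Big\|^2 .
\]
Let $\mathrm{sc}_\eps(W,\alpha)$ be the least $n$ at which some $\eps$-locally private ($\eps$-LDP) mechanism, possibly interactive, has population error at most $\alpha$. The high-accuracy regime is described by
\[
V_\eps(W)=\limsup_{\alpha\to0}\ \alpha^2\,\mathrm{sc}_\eps(W,\alpha).
\]

\mypar{The Factorization Norm}
The norm that \cite{ENU} associate with $\ell_2^2$ error is
\[
\gamma_F(W)=\min\{k^{-1/2}\|R\|_F\|A\|_{1\to2}:W=RA\},
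\]
where $\|A\|_{1\to2}$ is the largest Euclidean length of a column. Adding a constant to a query does not change the estimation problem, so we use the centered version. We also need the sampling variance:
\[
\gamma(W)=\min_{c\in\R^k}\gamma_F(W-c\mathbf 1^\top),
\qquad
\sigma(W)^2=\max_\mu\E_{x\sim\mu}\|w_x-W\mu\|^2 .
\]
Both can be computed to any precision by convex programming. We call $\gamma^2/\sigma^2\ge1$ the \emph{effective dimension}. For a histogram it equals $|\uni|-1$.

\mypar{Two Constants}
Let $Z$ be standard normal and let $\psi(y)=\E(Z-y)_+$. Define $s=s(\eps)$, $m=m(\eps)>0$ and $\rho(\eps)$ by
\begin{equation}\label{eq:const}
s=\sinh(\eps/2),\qquad (e^\eps-1)\,\psi(m)=m,\qquad \rho(\eps)=s^2/m^2 .
\end{equation}
The middle equation has a unique solution because $\psi$ is positive and decreasing. We have $m\sim\eps/\sqrt{2\pi}$ as $\eps\to0$, and $m^2\sim2\eps$ as $\eps\to\infty$. Some rounded values follow.
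\[
\begin{array}{c|cccccc}
\eps&\to0&1&2&4&8&\to\infty\\\hline
\rho(\eps)&\pi/2&1.72&2.23&5.7&99&\sim e^\eps/(8\eps)
\end{array}
\]

\subsection{Our Results}

\subsubsection{Bounds for Every Workload}

\begin{theorem}\label{thm:bounds}
For every $\eps>0$ and every workload $W$,
\[
\max\Big\{\frac{\gamma(W)^2}{s^2},\ \sigma(W)^2\Big\}\ \le\ V_\eps(W)\ \le\ \frac{\gamma(W)^2}{m^2}+\sigma(W)^2 .
\]
The non-interactive factorization mechanism achieves the upper bound. Its approximation ratio is therefore at most $\rho(\eps)+\min\{1,\,s^2\sigma^2/\gamma^2\}$.
\end{theorem}

Theorem~\ref{thm:bounds} combines known tools: the PrivUnitG randomizer of Asi, Feldman, and Talwar~\cite{AFT}, a duality formula of Nikolov and Tang~\cite{NT}, and a Fisher information argument as in Barnes, Chen, and \"Ozg\"ur~\cite{BCO}. McKenna, Maity, Mazumdar, and Miklau~\cite{MMMM} proved a related singular-value lower bound for unbiased non-interactive mechanisms.

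\subsubsection{Hardness of Doing Better}

Our main theorem says that both constants in Theorem~\ref{thm:bounds} are sharp, and that it is NP-hard to tell which one describes a given workload.

\begin{theorem}\label{thm:main}
Fix $\eps>0$ and $\eta\in(0,1)$. There are a constant $C$ and a deterministic polynomial-time map from 3SAT formulas to workloads $W\in[0,1]^{N\times N}$, with $1-\eta\le\gamma(W)\le1$ and $\sigma(W)\le\eta$, such that:
\begin{enumerate}
\item If the formula is satisfiable, an unbiased non-interactive $\eps$-LDP mechanism has squared error at most $\frac{1+\eta}{s^2n}$ for every $n$.
\item Otherwise, every interactive $\eps$-LDP mechanism has squared error at least $\frac{1-\eta}{m^2n}$ for every $n\ge CN^3$.
\end{enumerate}
Both statements hold for population error and for empirical error.
\end{theorem}

\begin{corollary}\label{cor:hard}
Fix $\eps>0$ and a constant $1\le\rho'<\rho(\eps)$.
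\begin{enumerate}
\item It is NP-hard to approximate $V_\eps(W)$ within a factor $\rho'$.
\item Suppose an $\eps$-LDP mechanism runs in time polynomial in $n$ and the size of $W$. Suppose also that, for every $W$, its squared population error is at most $\rho'V_\eps(W)/n$ once $n$ exceeds a fixed polynomial in that size. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{enumerate}
Both statements hold even if we only consider workloads whose effective dimension exceeds any prescribed constant.
\end{corollary}

Thus $\rho(\eps)$ is the exact approximation threshold in the limit of large effective dimension. Over all workloads, the threshold lies between $\rho(\eps)$ and $\rho(\eps)+\min\{1,s^2\}$. We do not close this additive gap, whose relative size vanishes both as $\eps\to0$ and as $\eps\to\infty$. In particular, unless $\mathrm P=\mathrm{NP}$, no efficiently computable quantity characterizes $V_\eps$ within a factor $o(e^\eps/\eps)$. Our hard workloads are real-valued, and the degree of the reduction depends on $\eps$ and $\eta$.

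Minimizing the empirical error for a given workload is Problem~3.1 of~\cite{MMMM}, who approach it by non-convex optimization. Kairouz, Oh, and Viswanath~\cite{KOV} express the optimal channel for many utilities through a linear program of exponential size. The closest hardness result we know is in the recent paper~\cite{Mary}, on maximizing the hypothesis-testing utility of a private channel. For locally quadratic utilities and $\eps$ below about $0.41$, it transfers the hardness of the little Grothendieck problem~\cite{BRS}. In the quadratic case, its algorithm and its hardness meet at $2/\pi$ as $\eps\to0$. Theorem~\ref{thm:main} concerns the minimax error of arbitrary protocols, and is sharp at every $\eps$.

\subsection{Techniques}

\mypar{Colorable graphs}
We reduce from gap 3-coloring. A standard reduction turns a coloring into one informative test of a user's record. That suffices for maximizing a utility, but a mechanism must be accurate in all directions at once. We need a whole distribution of tests, and the workload must be built from its second moments without knowing a coloring.

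We therefore use a constraint system in which the joint view of any two constraints is public. It is a small version of the randomized tableaux in zero-knowledge proofs~\cite{Kilian,DFKNS,KPT}. Broadbent and Grilo~\cite{BG} used local simulation in a similar spirit to prove hardness of a quantum marginal problem. If the graph is colorable, our workload is the collision matrix of a random hash function. Users can then hash their records and run a frequency estimator.

\mypar{Graphs far from colorable}
Here we show that every combination of the queries is essentially dominated by a Gaussian. As in~\cite{GRSW,BRS}, consistency is enforced by linear equations. Within each block of the universe, a combination is then a sum of small independent terms. However, its variance may differ between blocks, and for large $\eps$ a mechanism can profit by reporting information about the block.

To prevent this, a block asks its questions in two stages. The second-stage questions depend on the first-stage answers, and the length of the first stage is chosen at a random scale. A martingale argument controls the variance due to the first stage. Averaging over the many possible first-stage answers controls the rest.

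\section{Preliminaries}

\subsection{Notation}
We write $|\cdot|$ for the norm of a Euclidean space and keep $\|\cdot\|$ for the normalized norm on answers. Let $\Sigma_\mu$ be the covariance of $w_x$ under $x\sim\mu$, in coordinates orthonormal for $\|\cdot\|$. Put $\Lambda(\mu)=\tr\Sigma_\mu^{1/2}$. Note that $\sigma(W)^2=\max_\mu\tr\Sigma_\mu$.

\subsection{Interactive local privacy}
In an interactive protocol, users post messages and may speak many times. The transcript $\tau$ includes the public coins and the output. The protocol is $\eps$-LDP if changing one record changes the probability of any set of transcripts by a factor of at most $e^\eps$. The likelihood of a transcript is a product with one factor per user. After moving constants into a base measure $\omega$, we can therefore write the law of $\tau$ as
\begin{equation}\label{eq:rect}
\prod_{i=1}^n\ell_i(\tau,x_i)\,d\omega(\tau),\qquad 1\le\ell_i\le e^\eps .
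\end{equation}
Our lower bounds use only~\eqref{eq:rect}.

\subsection{Known results}
We use three published results. The first is a form of the PCP theorem.

\begin{lemma}[\cite{Petrank}]\label{lm:gap}
For some $\delta_0>0$, there is a polynomial-time map from 3SAT formulas to simple graphs with the following property. Satisfiable formulas give 3-colorable graphs. Unsatisfiable formulas give graphs in which every 3-coloring leaves at least a $\delta_0$ fraction of the edges monochromatic.
\end{lemma}
We call graphs of the second kind \emph{far from colorable}.

\begin{lemma}[van Trees inequality, see \cite{GL}]\label{lm:vt}
Let $\theta$ have density $r^{-1}\cos^2(\pi\theta/2r)$ on $[-r,r]$. Suppose $\tau$ has a positive density, smooth in $\theta$, with bounded score and Fisher information $J(\theta)$. Then every estimator satisfies $\E(\hat\theta(\tau)-\theta)^2\ge1/(\E J(\theta)+\pi^2/r^2)$.
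\end{lemma}

\begin{lemma}[\cite{Goldstein}]\label{lm:clt}
Let $X_a$ be finitely many independent, mean-zero random variables with total variance $v>0$. For every $1$-Lipschitz function $g$,
\[
\Big|\E g\Big(\sum_aX_a\Big)-\E g(\sqrt vZ)\Big|\le\frac1v\sum_a\E|X_a|^3 .
\]
\end{lemma}

\section{Bounds for Every Workload}

In this section we prove Theorem~\ref{thm:bounds}. We state the lower bound in a form that will also apply to the hard workloads.

\subsection{The Factorization Mechanism}

Write $w_x=c+Ra_x$ with $|a_x|\le1$ and $\|R\|_F^2=k\gamma(W)^2$. By adding a coordinate that $R$ ignores, we may assume $|a_x|=1$. Following~\cite{AFT}, a user holding $x$ reports a vector $G$ whose density with respect to the standard Gaussian is proportional to
\[
1+(e^\eps-1)\,\I[\langle G,a_x\rangle>m].
\]
The normalizing constant $\mathcal N=1+(e^\eps-1)\Pr[Z>m]$ does not depend on $x$, so this is $\eps$-LDP.

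Let $\varphi$ be the normal density. Since $\psi(m)=\varphi(m)-m\Pr[Z>m]$, equation~\eqref{eq:const} says that $(e^\eps-1)\varphi(m)=m\mathcal N$. Hence
\[
\E\langle G,a_x\rangle=\frac{(e^\eps-1)\varphi(m)}{\mathcal N}=m,
\qquad
\E\langle G,a_x\rangle^2=\frac{\mathcal N+(e^\eps-1)m\varphi(m)}{\mathcal N}=1+m^2 .
\]
The component of $G$ orthogonal to $a_x$ is an independent standard Gaussian. So $G$ has mean $ma_x$ and identity covariance. Averaging $c+RG/m$ over the users gives an unbiased estimate with squared empirical error $\gamma(W)^2/(m^2n)$. Sampling adds at most $\sigma(W)^2/n$. This proves the upper bound in Theorem~\ref{thm:bounds}.

\subsection{Bounding Fisher Information}

Let $\mathcal F_\mu\subseteq L_2(\mu)$ be the span of the rows of $W$, each centered to have mean zero under $\mu$. Define
\[
\kappa(\mu)=\max\Big\{\frac{\E_\mu[\ell F]}{\E_\mu[\ell]}\ :\ F\in\mathcal F_\mu,\ \E_\mu F^2=1,\ \ell:\uni\to[1,e^\eps]\Big\}.
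\]

\begin{lemma}\label{lm:fisher}
Let $D=\dim\mathcal F_\mu\ge1$, let $\mu_{\min}$ be the least positive mass of $\mu$, and let $\beta\in(0,1)$. Put $K=\pi^2D^2/(\beta^2\mu_{\min})$. There is a prior on distributions under which every $\eps$-LDP mechanism has average squared population error at least
\[
\max\Big\{\frac{\Lambda(\mu)^2}{n\kappa(\mu)^2/(1-\beta)^2+K},\ \ \frac{\tr\Sigma_\mu}{n/(1-\beta)+K}\Big\}.
\]
\end{lemma}

\begin{proof}
On the support of $\mu$, take a singular value decomposition $w_x-W\mu=\sum_{j=1}^D\lambda_jF_j(x)u_j$. Here the $F_j$ form an orthonormal basis of $\mathcal F_\mu$ and the $u_j$ are orthonormal. We have $\sum\lambda_j=\Lambda(\mu)$ and $\sum\lambda_j^2=\tr\Sigma_\mu$. The vector $\mathbf F=(F_1,\dots,F_D)$ satisfies $|\mathbf F(x)|^2\le1/\mu(x)$.

Draw $\theta_1,\dots,\theta_D$ independently from the prior of Lemma~\ref{lm:vt}, with $r^2=\beta^2\mu_{\min}/D$. Then $|\langle\theta,\mathbf F\rangle|\le\beta$, so $\mu_\theta=(1+\langle\theta,\mathbf F\rangle)\mu$ is a distribution. Its answers are $W\mu_\theta=W\mu+\sum_j\lambda_j\theta_ju_j$.

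By~\eqref{eq:rect}, the transcript has density $\prod_i\E_{\mu_\theta}[\ell_i(\tau,\cdot)]$. Its score is $\sum_iS_i$, where
\[
S_i=\frac{\E_\mu[\ell_i(\tau,\cdot)\mathbf F]}{\E_{\mu_\theta}[\ell_i(\tau,\cdot)]} .
\]
For $i\ne i'$, integrating over $\tau$ first gives $\E[S_{i,j}S_{i',j}]=(\E_\mu F_j)^2=0$. So the information about $\theta_j$, averaged over the prior, is $J_j=\sum_i\E S_{i,j}^2$.

We bound this in two ways. Since $\mu_\theta\ge(1-\beta)\mu$, we have $|S_i|\le\kappa(\mu)/(1-\beta)$. Also, for fixed $\theta$, $S_{i,j}$ is the conditional expectation of $F_j(x_i)/(1+\langle\theta,\mathbf F(x_i)\rangle)$ given $\tau$, so $\E S_{i,j}^2\le1/(1-\beta)$. Therefore
\[
\sum_jJ_j\le\frac{n\kappa(\mu)^2}{(1-\beta)^2},\qquad J_j\le\frac n{1-\beta}.
\]
Apply Lemma~\ref{lm:vt} to each $\theta_j$ with the other coordinates fixed, and average using Jensen's inequality. The average squared error is at least $\sum_j\lambda_j^2/(J_j+K/D)$. This gives the second bound directly, and the first by Cauchy--Schwarz.
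\end{proof}

\subsection{Duality}

The following formula is due to Nikolov and Tang~\cite{NT}. A short proof is in Appendix~\ref{ap:dual}.

\begin{lemma}\label{lm:dual}
$\gamma(W)=\max_\mu\Lambda(\mu)$.
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:bounds}]
We may assume the columns of $W$ are not all equal. If $\ell$ takes values in $[1,e^\eps]$ and has mean $u$, then $\Var\ell\le(e^\eps-u)(u-1)$. By Cauchy--Schwarz, for every $\mu$,
\[
\kappa(\mu)^2\le\max_{1\le u\le e^\eps}\frac{(e^\eps-u)(u-1)}{u^2}=\frac{(e^\eps-1)^2}{4e^\eps}=s^2 .
\]
Apply Lemma~\ref{lm:fisher} to a maximizer of $\Lambda(\mu)$ and to a maximizer of $\tr\Sigma_\mu$. Let $\alpha\to0$, and then let $\beta\to0$.
\end{proof}

\section{The Hard Workloads}

In this section we construct the workloads of Theorem~\ref{thm:main} and give the mechanism for the satisfiable case. Fix a graph produced by Lemma~\ref{lm:gap}.

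\subsection{Constraints with Public Pair Marginals}

Give each vertex $u$ three variables $c_{u,i}\in\mathbb F_3$, for $i\in\mathbb Z_3$. Their sum represents the color of $u$. Orient the edges arbitrarily. Each edge $e=(u,v)$ has further variables, again with $i\in\mathbb Z_3$:
\[
y_{e,j,i}\in\mathbb F_3\ \ (j=1,2),\qquad z_{e,j,i}\in\mathbb F_3\ \ (j=1,2,3),\qquad r_{e,j}\in\{\pm1\}\ \ (j=1,2,3).
\]
We call the $r_{e,j}$ \emph{signs} and all other variables \emph{field variables}. Abbreviate $y_{e,0,i}=c_{u,i}-c_{v,i}$ and $y_{e,3,i}=\I[i=0]$. The edge has nine constraints, one for each row $j\in\{1,2,3\}$ and column $i\in\mathbb Z_3$:
\begin{equation}\label{eq:csp}
y_{e,j,i}=r_{e,j}\,y_{e,j-1,i}+z_{e,j,i}-z_{e,j,i+1}.
\end{equation}

Let $\cons$ be the set of all constraints. We think of $q\in\cons$ as a question, whose answers are the assignments to its variables that satisfy it. There are at most $d=162$ answers. Number them by elements of $[d]$, and call the unused numbers \emph{dummies}.

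Let $p(q,a;q',a')$ be the probability that a uniformly random joint solution of the two constraints $q,q'$ gives them the answers $a,a'$. Computing $p$ needs no coloring.

\begin{definition}
An array $b\in\R^{\cons\times[d]}$ is \emph{consistent} if it satisfies three conditions.
\begin{enumerate}
\item It vanishes on dummies.
\item Its \emph{total} $\sum_ab(q,a)$ is the same for all $q$.
\item For each variable $v$ and value $o$, the \emph{marginal} $\sum_{a:\,a(v)=o}b(q,a)$ is the same for all $q$ containing $v$.
\end{enumerate}
These arrays form a subspace $\mathcal H$. For a Euclidean space $E$, a function $b:\cons^t\times[d]^t\to E$ is \emph{consistent} if it lies in $\mathcal H^{\otimes t}\otimes E$.
\end{definition}

Fixing some coordinates $(q_i,a_i)$ of a consistent function leaves a consistent function. Summing it over $a_i$ gives a result that does not depend on $q_i$.

\begin{lemma}\label{lm:csp}
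The system \eqref{eq:csp} has the following properties.
\begin{enumerate}
\item The matrix $p$, indexed by $\cons\times[d]$, is positive semidefinite, and its rows are consistent.
\item If the graph is 3-colorable, there is a distribution on assignments satisfying all of $\cons$ under which the answers to any $q,q'$ have law $p(q,\cdot\,;q',\cdot)$.
\item If the graph is far from colorable, every assignment violates at least a $\delta=\delta_0/9$ fraction of $\cons$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{ap:csp}.

\subsection{Plans and the Workload}

The construction has three constant integer parameters $B$, $L$ and $t$. Let $T=t2^L$. For $0\le j\le L$, split $[T]$ into consecutive intervals of length $t2^j$, called the intervals of \emph{level} $j$.

\begin{definition}
A random \emph{plan} $P=(q^a)_{a\in[d]^T}$ is drawn as follows. Choose $j\in\{0,\dots,L-1\}$, an interval $I$ of level $j$, and $q_I\in\cons^I$, all uniformly. Independently for each $a_I\in[d]^I$, extend $q_I$ uniformly to a tuple in $\cons^T$. For $a\in[d]^T$, let $q^a$ be the extension chosen for $a_I$.
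\end{definition}

Each single $q^a$ is uniform on $\cons^T$. If $b$ is consistent, then summing first over the answers outside $I$ shows that
\begin{equation}\label{eq:total}
\sum_ab(q^a,a)=\sum_ab(q,a)\qquad\text{for every plan and every }q\in\cons^T .
\end{equation}

A random plan can be generated from a uniform seed in $[L]\times[2^L]\times(\cons^T)^{1+d^T}$. We list one plan per seed, allowing repetitions. The universe $\uni$ consists of all pairs $x=(P,\phi)$, where $P$ is a listed plan and $\phi:[d]^T\to[B]$ is any function. Its size $N$ is polynomial in $|\cons|$. From now on $\mu$ is uniform on $\uni$.

There is one query for each element of $\uni$. For $x=((q^a),\phi)$ and $x'=((q'^{a'}),\phi')$, define
\begin{equation}\label{eq:W}
W(x',x)=\sum_{a,a'\in[d]^T}\I[\phi(a)=\phi'(a')]\ \prod_{i=1}^Tp\big(q^a_i,a_i\,;\,q'^{a'}_i,a'_i\big).
\end{equation}
This rational matrix can be computed exactly in polynomial time.

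\begin{lemma}\label{lm:W}
For every graph, $W$ has entries in $[0,1]$, and every row and column has average $1/B$. Moreover,
\[
1-1/B=\Lambda(\mu)\le\gamma(W)\le1,\qquad\sigma(W)^2\le1/B .
\]
\end{lemma}

\begin{proof}
The products in \eqref{eq:W} are nonnegative. Applying \eqref{eq:total} in each argument shows that they sum to $1$. So the entries lie in $[0,1]$, and averaging over $\phi$ or $\phi'$ gives $1/B$. Hence $\sigma(W)^2\le\max_x\|w_x\|^2\le1/B$.

Suppose $x=x'$ and $a\ne a'$. Then some coordinate has the same question and different answers: either $a_I\neq a'_I$, or else $q^a=q^{a'}$. The corresponding product vanishes, so $W(x,x)=1$.

Next, write $\I[\phi(a)=\phi'(a')]=\sum_{o\in[B]}\I[\phi(a)=o]\,\I[\phi'(a')=o]$. This expresses $W$ as a sum of matrices of the form $Y^\top p^{\otimes T}Y$, so $W$ is positive semidefinite. Thus $W$ is a Gram matrix of unit vectors, and $\gamma(W)\le1$.

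Finally, $\mathbf 1$ is an eigenvector of $W$ with eigenvalue $N/B$. So $W_0=W-\mathbf 1\mathbf 1^\top/B$ is positive semidefinite. Since $\Sigma_\mu=W_0^2/N^2$, we get $\Lambda(\mu)=\tr W_0/N=1-1/B$. Lemma~\ref{lm:dual} gives $\Lambda(\mu)\le\gamma(W)$.
\end{proof}

\subsection{A Mechanism from a Coloring}

\begin{lemma}\label{lm:yes}
If the graph is 3-colorable, an unbiased non-interactive $\eps$-LDP mechanism has squared empirical and population errors at most $(1/s^2+2/B)/n$.
\end{lemma}

\begin{proof}
Draw $T$ independent assignments from the distribution in Lemma~\ref{lm:csp}. For each plan there is exactly one $a$ such that, for all $i$, the $i$th assignment answers $q^a_i$ with $a_i$. Indeed, the assignments determine $a_I$, which determines the remaining questions. Put $h(P,\phi)=\phi(a)$ for this $a$. This defines a random function $h:\uni\to[B]$, and \eqref{eq:W} says that
\[
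W(x',x)=\Pr[h(x')=h(x)].
\]

We now apply optimized unary encoding~\cite{WBLJ} to the hashed record. Let $\xi_1,\dots,\xi_B$ be independent mean-zero variables with values in $\{e^{\eps/2},-e^{-\eps/2}\}$, independent of $h$. They satisfy $\xi^2=1+2s\xi$, so $\E\xi^2=1$ and $\E\xi^3=2s$. A user holding $x$ reports $(h,\xi)$ with density $1+s\xi_{h(x)}$ relative to this law. The density has mean $1$. Its two values are $(1+e^{\eps})/2$ and $(1+e^{-\eps})/2$, whose ratio is $e^\eps$, so the report is $\eps$-LDP.

Decode the report as the vector $Y(x')=\xi_{h(x')}/s$. Then
\[
\E[Y(x')\mid x]=W(x',x),\qquad\E[Y(x')^2\mid x]=\frac1{s^2}+2W(x',x).
\]
By Lemma~\ref{lm:W}, $\E[\|Y\|^2\mid x]=1/s^2+2/B$ for every $x$. Averaging the decoded reports gives both bounds.
\end{proof}

\section{The Lower Bound for Graphs Far from Colorable}

In the three lemmas of this section, the graph is far from colorable. Our goal is to show that $\kappa(\mu)$ is at most slightly larger than $m$.

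\subsection{No Answer Carries Much Weight}

\begin{lemma}\label{lm:peak}
Let $C_1=8d^2/\delta+2d$. For every $t\ge1$ and every consistent $b:\cons^t\times[d]^t\to E$,
\[
\E_q\max_a|b(q,a)|^2\le\frac{C_1}t\ \E_q\sum_a|b(q,a)|^2 ,
\]
where $q$ is uniform on $\cons^t$.
\end{lemma}

\begin{proof}
Write $S(q)=\sum_a|b(q,a)|^2$. An \emph{$i$-line} is a set of $d$ points of $[d]^t$ that agree outside coordinate $i$. The sum of $b(q,\cdot)$ over an $i$-line does not depend on $q_i$. As a function of $q_{-i}$ alone, choose an $i$-line whose sum has the largest norm, and call that norm $\beta_i(q)$. Let $\beta_i'(q)$ be the second largest value of $|b(q,\cdot)|$ on the chosen line. We prove three inequalities.

First,
\begin{equation}\label{eq:p1}
\E_q\beta_i'^2\ge\frac\delta{4d^2}\,\E_q\beta_i^2 .
\end{equation}
Fix $q_{-i}$ with $\beta_i>0$. Restrict $b$ to the chosen line, take the inner product with its sum, and divide by $\beta_i^2$. This gives $\tilde b\in\mathcal H$ with total $1$ and $|\tilde b|\le|b|/\beta_i$ entrywise. Assign to every variable a value with the largest marginal under $\tilde b$.

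Suppose that $\beta_i'<\beta_i/(2d)$ at some $q_i$. Then the entries of $\tilde b(q_i,\cdot)$, apart from one answer $a^*$, have absolute sum below $1/2$. So $a^*$ is not a dummy. For each variable of $q_i$, its value in $a^*$ has marginal above $1/2$, and every other value has marginal below $1/2$. Our assignment therefore agrees with $a^*$ and satisfies $q_i$. By Lemma~\ref{lm:csp}, we must have $\beta_i'\ge\beta_i/(2d)$ for at least a $\delta$ fraction of the $q_i$. This gives~\eqref{eq:p1}.

Second, for every $q$,
\begin{equation}\label{eq:p2}
\sum_i\beta_i'(q)^2\le S(q).
\end{equation}
For each $i$, join the two points of largest $|b(q,\cdot)|$ on the chosen $i$-line by an edge. These edges change distinct coordinates, so they form a forest. Root each tree and charge each edge to its child endpoint. No point is charged twice, and both ends of edge $i$ have $|b|\ge\beta_i'$.

Third, let $a^*$ maximize $|b(q,\cdot)|$, and let $A_i$ consist of the other points of the $i$-line through $a^*$. Then $|b(q,a^*)|\le\beta_i+\sum_{a\in A_i}|b(q,a)|$. The sets $A_i$ are disjoint, so squaring and summing over $i$ gives
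\begin{equation}\label{eq:p3}
t\,|b(q,a^*)|^2\le2\sum_i\beta_i(q)^2+2d\,S(q).
\end{equation}
Take expectations in \eqref{eq:p3}, and apply \eqref{eq:p1} and \eqref{eq:p2}.
\end{proof}

\subsection{The Weight of a Random Plan}

For a small $\zeta\in(0,1)$, set $L=\lceil\zeta^{-4}\rceil$ and $t=\lceil C_1\zeta^{-4}\rceil$.

\begin{lemma}\label{lm:plan}
Let $b:\cons^T\times[d]^T\to E$ be consistent, let $f=|b|^2$, and suppose $\E_q\sum_af(q,a)=1$. With probability at least $1-41\zeta$, a random plan satisfies
\[
\max_af(q^a,a)\le\zeta^3\qquad\text{and}\qquad\sum_af(q^a,a)\le1+2\zeta .
\]
\end{lemma}

\begin{proof}
For an interval $I$ and uniform $q\in\cons^T$, define
\[
f_I(q,a_I)=\sum_{a_{[T]\setminus I}}f(q,a),\qquad M_I=\E\Big[\sum_af(q,a)\ \Big|\ q_I\Big].
\]
In a plan with interval $I$, call $f_I(q^a,a_I)$ the \emph{weight of the branch} $a_I$. The branch weights sum to $\sum_af(q^a,a)$. Given $I$ and $q_I$, they are independent and their means sum to $M_I$.

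\mypar{Step 1: $M_I$ is rarely much larger than $1$}
Let $U_I=1/(1+M_I)$. Since $\E M_I=1$, we have $\frac12\le\E U_I\le1$. Let $J$ be one of the two halves of an interval $I$ of positive level. Then $\E[M_I\mid q_J]=M_J$, and
\[
U_I-U_J+U_J^2(M_I-M_J)=U_IU_J^2(M_I-M_J)^2\ge(U_I-U_J)^2 .
\]
Hence $\E(U_I-U_J)^2\le\E U_I-\E U_J$. If $J'$ is the other half, then $U_J$ and $U_{J'}$ are independent, so
\[
\Var U_J+\Var U_{J'}\le\E(U_J-U_{J'})^2\le2(\E U_I-\E U_J)+2(\E U_I-\E U_{J'}).
\]
Let $e_j$ be the average of $\E U_I$ over the intervals of level $j$. The average of $\Var U_I$ over level $j$ is thus at most $2(e_{j+1}-e_j)$. These bounds telescope, so the average of $\Var U_I$ over the plan's choice of $I$ is at most $1/L$. If $M_I>1+\zeta$, then $U_I<\frac12-\frac\zeta6$. Chebyshev's inequality gives
\[
\Pr[M_I>1+\zeta]\le\frac{36}{L\zeta^2}\le36\zeta .
\]

\mypar{Step 2: heavy branches are rare}
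Call a branch \emph{heavy} if its weight exceeds $\zeta^3$. Let $\nu$ be the probability distribution $\nu(q,a)=|\cons|^{-T}f(q,a)$. Since each $q^a$ is uniform, the expected number of heavy branches is
\begin{equation}\label{eq:heavy}
\E_I\,\E_q\sum_{a_I}\I[f_I>\zeta^3]=\E_I\,\E_{(q,a)\sim\nu}\frac{\I[f_I>\zeta^3]}{f_I}.
\end{equation}
We can generate $I$ by choosing a uniform nested chain $I_0\subset\dots\subset I_{L-1}$, with $I_j$ of level $j$, and then a uniform member of the chain. Fix the chain. For $(q,a)\sim\nu$, the sequence $f_{I_j}(q,a_{I_j})$ is positive and nonincreasing. Call step $j$ \emph{slow} if $f_{I_{j+1}}>\frac12f_{I_j}$.

We claim that each step is slow with $\nu$-probability at most $C_1/t$. Let $J=I_{j+1}\setminus I_j$, so that $|J|\ge t$. Fix $a_{I_j}$ and the questions outside $J$. The function
\[
(q_J,a_J)\ \mapsto\ \big(b(q,a)\big)_{a_{[T]\setminus I_{j+1}}}
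\]
takes values in a direct sum of copies of $E$ and is consistent. Its squared norm is $f_{I_{j+1}}$, which sums over $a_J$ to $f_{I_j}$. For each $q_J$, at most one $a_J$ makes the step slow. By Lemma~\ref{lm:peak}, the probability of a slow step is at most
\[
\E_q\sum_{a_{I_j}}\max_{a_J}f_{I_{j+1}}\le\frac{C_1}t\,\E_q\sum_{a_{I_j}}f_{I_j}=\frac{C_1}t .
\]

Now cut the sequence at its slow steps. Within each piece, $f_{I_j}$ falls by a factor of at least two at every step. So each piece contributes at most $2/\zeta^3$ to $\sum_j\I[f_{I_j}>\zeta^3]/f_{I_j}$. The expected number of pieces is at most $1+LC_1/t$. Therefore \eqref{eq:heavy} is at most
\[
\frac2{\zeta^3}\Big(\frac1L+\frac{C_1}t\Big)\le4\zeta .
\]

\mypar{Step 3: the other branches concentrate}
Given $I$ and $q_I$, the total weight of the branches that are not heavy has mean at most $M_I$ and variance at most $\zeta^3M_I$. By Chebyshev's inequality, it exceeds $M_I+\zeta$ with probability at most $\zeta\,\E M_I=\zeta$.

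Outside the three bad events, both conclusions hold.
\end{proof}

\subsection{Gaussian Domination and the Main Theorem}

\begin{lemma}\label{lm:no}
Let $\zeta'=\zeta+\sqrt{B\zeta^3}+\sqrt{41\zeta}$. Then $\kappa(\mu)\le m+(e^\eps-1)\zeta'$.
\end{lemma}

\begin{proof}
Let $E$ be the space of mean-zero vectors in $\R^B$, with $|v|^2=\frac1B\sum_ov_o^2$. The products in \eqref{eq:W} sum to $1$. So the centered row $x'$ of $W$ has the form
\begin{equation}\label{eq:F}
F(P,\phi)=\sum_ab(q^a,a)_{\phi(a)},
\end{equation}
where
\[
b(q,a)_o=\sum_{a'}\Big(\I[\phi'(a')=o]-\frac1B\Big)\prod_ip(q_i,a_i;q'^{a'}_i,a_i').
\]
By Lemma~\ref{lm:csp}, this $b$ is a consistent $E$-valued function. By linearity, every $F\in\mathcal F_\mu$ has the form \eqref{eq:F} for some consistent $E$-valued $b$.

Take such an $F$ with $\E F^2=1$. Given the plan, the terms of \eqref{eq:F} are independent, with mean zero and variances $|b(q^a,a)|^2$. In particular $\E_q\sum_a|b(q,a)|^2=\E F^2=1$, so Lemma~\ref{lm:plan} applies.

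For a plan satisfying its conclusions, every term is at most $\sqrt{B\zeta^3}$ in absolute value, and the total variance is some $v\le(1+\zeta)^2$. Lemma~\ref{lm:clt} gives
\[
\E[(F-m)_+\mid P]\le\E(\sqrt vZ-m)_++\sqrt{B\zeta^3}\le\psi(m)+\zeta+\sqrt{B\zeta^3},
\]
and this is trivial if $v=0$. By Cauchy--Schwarz, the remaining plans contribute at most $\sqrt{41\zeta}$ to $\E(F-m)_+$. Hence $\E(F-m)_+\le\psi(m)+\zeta'$.

For any $\ell:\uni\to[1,e^\eps]$, equation \eqref{eq:const} now gives
\[
\E[\ell(F-m)]\le-m+(e^\eps-1)\,\E(F-m)_+\le(e^\eps-1)\zeta' .
\]
Dividing by $\E\ell\ge1$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compose Lemma~\ref{lm:gap} with the construction \eqref{eq:W}. For large $B$, Lemma~\ref{lm:W} gives the bounds on $\gamma$ and $\sigma$, and Lemma~\ref{lm:yes} gives the satisfiable case.

In the unsatisfiable case, apply Lemma~\ref{lm:fisher} to the uniform distribution, for which $D\le N$ and $\mu_{\min}=1/N$. By Lemmas~\ref{lm:W} and~\ref{lm:no}, for $n\ge CN^3$ the average squared population error under the prior is at least
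\begin{equation}\label{eq:final}
\frac1n\cdot\frac{(1-1/B)^2}{\big(m+(e^\eps-1)\zeta'\big)^2/(1-\beta)^2+\pi^2/(\beta^2C)} .
\end{equation}
By the triangle inequality, the empirical error is at least the population error minus $\sigma(W)/\sqrt n\le1/\sqrt{Bn}$. Choose $B$ large, then $\zeta$ and $\beta$ small, and then $C$ large. Both \eqref{eq:final} and the squared empirical error are then at least $(1-\eta)/(m^2n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hard}]
Choose $\eta$ small enough that $\rho'(1+\eta)/s^2<(1-\eta)/m^2$ and that $(1-\eta)^2/\eta^2$ exceeds the prescribed effective dimension. In the two cases of Theorem~\ref{thm:main} we have $V_\eps\le(1+\eta)/s^2$ and $V_\eps\ge(1-\eta)/m^2$, respectively. The latter uses that Lemma~\ref{lm:fisher} holds for every $n$. This proves the first statement.

For the second, take $n$ to be a sufficiently large polynomial in $N$. Truncate the mechanism's answers to $[0,1]$, which preserves privacy and cannot increase the error. The prior of Lemma~\ref{lm:fisher} can be sampled to exponential precision in polynomial time, using a singular value decomposition. Draw $\mu_\theta$ from it, simulate the mechanism on $n$ samples, and compute the squared error, which lies in $[0,1]$.

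If the formula is satisfiable, this error has mean at most $\rho'(1+\eta)/(s^2n)$. Otherwise its mean is at least $(1-\eta)/(m^2n)$, by \eqref{eq:final}. The means differ by $\Omega(1/n)$, so $O(n^2)$ repetitions decide satisfiability with bounded error.
\end{proof}

\section*{Appendix}
\renewcommand\thesubsection{\Alph{subsection}}
\setcounter{subsection}{0}

\subsection{Duality}\label{ap:dual}

\begin{proof}[Proof of Lemma~\ref{lm:dual}]
Use coordinates orthonormal for $\|\cdot\|$. Then $\gamma(W)$ is the least $\|R\|_F$ over representations $w_x=c+Ra_x$ with $|a_x|\le1$. In any such representation, $\Lambda(\mu)$ is the trace norm of $R\,\mathrm{Cov}_\mu(a_x)^{1/2}$. This is at most $\|R\|_F$ by Cauchy--Schwarz.

Conversely, restrict to the affine span of the columns, and let $\mu$ maximize $\Lambda$. Then $\Sigma=\Sigma_\mu$ is nonsingular. Otherwise, mixing in the uniform distribution with a small weight $h$ would gain $\Omega(\sqrt h)$ and lose only $O(h)$.

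Let $c=W\mu$. The derivative of $\Sigma_\mu$ towards the point mass at $x$ is $(w_x-c)(w_x-c)^\top-\Sigma$. Optimality of $\mu$ therefore gives
\[
(w_x-c)^\top\Sigma^{-1/2}(w_x-c)\le\Lambda(\mu).
\]
So $R=\Lambda(\mu)^{1/2}\Sigma^{1/4}$ satisfies $|R^{-1}(w_x-c)|\le1$ for all $x$, and $\|R\|_F=\Lambda(\mu)$.
\end{proof}

\subsection{The constraint system}\label{ap:csp}

\begin{proof}[Proof of Lemma~\ref{lm:csp}]
\emph{Part 1.} Each constraint has one sign and at least three field variables. Once the sign is fixed, it is a linear equation in which all these variables have nonzero coefficients. In a uniform solution, therefore, the sign and any two field variables are independent and uniform.

Since the graph is simple, two distinct constraints share at most one field variable, and possibly their sign. So for $q\ne q'$, we can sample from $p(q,\cdot\,;q',\cdot)$ by choosing the shared variables uniformly and completing the two solutions independently and uniformly. In particular, each answer is uniform. Given the answer to $q'$, a variable of $q$ takes the value in that answer if it occurs in $q'$, and is uniform otherwise. This description does not depend on $q$, and it also holds for $q=q'$. Hence the rows of $p$ are consistent.

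For positivity, consider the distinct functions $\chi=r^g\exp(2\pi\mathrm i\,ov/3)$, where $r$ is a sign, $v$ is a field variable, $g\in\{0,1\}$ and $o\in\mathbb F_3$. Those depending only on the variables of $q$ are orthonormal under a uniform solution of $q$. Those depending only on the variables shared by $q\ne q'$ form a basis for the functions of these shared variables.

Let $f_q$ be any real function on the answers to $q$. Put $\hat f_q(\chi)=\E[f_q\bar\chi]$ if $\chi$ depends only on the variables of $q$, and $\hat f_q(\chi)=0$ otherwise. For $q\ne q'$, conditional independence gives
\[
\E_p[f_qf_{q'}]=\sum_\chi\hat f_q(\chi)\overline{\hat f_{q'}(\chi)} .
\]
For $q=q'$, the left side is at least the right side by Bessel's inequality. Thus
\[
\sum_{q,q'}\E_p[f_qf_{q'}]\ge\sum_\chi\Big|\sum_q\hat f_q(\chi)\Big|^2\ge0 .
\]

\emph{Part 2.} Write $Y_{e,j}=\sum_iy_{e,j,i}$. The three constraints in row $j$ sum to $Y_{e,j}=r_{e,j}Y_{e,j-1}$. Since $Y_{e,3}=1$, the nine constraints of $e=(u,v)$ imply
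\begin{equation}\label{eq:edge}
r_{e,1}r_{e,2}r_{e,3}\Big(\sum_ic_{u,i}-\sum_ic_{v,i}\Big)=1 .
\end{equation}
Fix a proper coloring. Let $\Omega$ be the set of satisfying assignments in which $\sum_ic_{u,i}$ is the color of $u$ for every $u$. We show that the uniform distribution on $\Omega$ has the required marginals.

Given $q$ and $q'$, choose a row index $j^*$ and a column index $i^*$ used by neither. Call a constraint \emph{kept} if $j\ne j^*$ and $i\ne i^*$. The kept variables are the $c_{u,i}$ and $y_{e,j,i}$ with $i\ne i^*$, together with the $r_{e,j}$ and $z_{e,j,i}$ with $j\ne j^*$. Kept constraints involve only kept variables.

Every assignment to the kept variables that satisfies the kept constraints has the same positive number of extensions to $\Omega$. Indeed, the coloring forces each $c_{u,i^*}$. Equation \eqref{eq:edge} then forces each $r_{e,j^*}$, and is solvable because the coloring is proper. The row sums force $y_{e,1,i^*}$ and $y_{e,2,i^*}$. At this point the sum of the three equations in each row holds. For $j\ne j^*$, this gives the constraint in column $i^*$. In row $j^*$, it leaves exactly three solutions for $(z_{e,j^*,i})_i$.

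So a uniform element of $\Omega$ restricts to a uniform solution of the kept constraints. Each kept constraint contains a variable, either $z_{e,j,i^*+1}$ or $z_{e,j,i^*}$, that occurs in no other kept constraint. Summing over these variables removes all kept constraints other than $q$ and $q'$. The restriction to the variables of $q$ and $q'$ is therefore a uniform joint solution.

\emph{Part 3.} Given an assignment, color each vertex $u$ by $\sum_ic_{u,i}$. By \eqref{eq:edge}, every monochromatic edge has a violated constraint among its nine.
\end{proof}

\begin{thebibliography}{DFK+92}\small
\bibitem[AFT22]{AFT} H.~Asi, V.~Feldman, and K.~Talwar. Optimal algorithms for mean estimation under local differential privacy. ICML, 2022.
\bibitem[arX26]{Mary} Structure and complexity of optimal locally private channels for $M$-ary hypothesis testing. arXiv:2612.28090, 2026.
\bibitem[BC\"O20]{BCO} L.~P. Barnes, W.-N. Chen, and A.~\"Ozg\"ur. Fisher information under local differential privacy. \emph{IEEE J. Sel. Areas Inf. Theory}, 2020.
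\bibitem[BG20]{BG} A.~Broadbent and A.~B. Grilo. QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge. FOCS, 2020.
\bibitem[BRS17]{BRS} J.~Bri\"et, O.~Regev, and R.~Saket. Tight hardness of the non-commutative Grothendieck problem. \emph{Theory of Computing}, 2017.
\bibitem[DFK+92]{DFKNS} C.~Dwork, U.~Feige, J.~Kilian, M.~Naor, and S.~Safra. Low communication 2-prover zero-knowledge proofs for NP. CRYPTO, 1992.
\bibitem[DMNS06]{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
\bibitem[ENU20]{ENU} A.~Edmonds, A.~Nikolov, and J.~Ullman. The power of factorization mechanisms in local and central differential privacy. STOC, 2020. arXiv:1911.08339.
\bibitem[GL95]{GL} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1995.
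\bibitem[Gol10]{Goldstein} L.~Goldstein. Bounds on the constant in the mean central limit theorem. \emph{Ann. Probab.}, 2010.
\bibitem[GRSW16]{GRSW} V.~Guruswami, P.~Raghavendra, R.~Saket, and Y.~Wu. Bypassing UGC from some optimal geometric inapproximability results. \emph{ACM Trans. Algorithms}, 2016.
\bibitem[Kil88]{Kilian} J.~Kilian. Founding cryptography on oblivious transfer. STOC, 1988.
\bibitem[KLN+08]{KLNRS} S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith. What can we learn privately? FOCS, 2008.
\bibitem[KOV16]{KOV} P.~Kairouz, S.~Oh, and P.~Viswanath. Extremal mechanisms for local differential privacy. \emph{JMLR}, 2016.
\bibitem[KPT97]{KPT} J.~Kilian, E.~Petrank, and G.~Tardos. Probabilistically checkable proofs with zero knowledge. STOC, 1997.
\bibitem[MMMM20]{MMMM} R.~McKenna, R.~K. Maity, A.~Mazumdar, and G.~Miklau. A workload-adaptive mechanism for linear queries under local differential privacy. \emph{PVLDB}, 2020. arXiv:2002.01582.
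\bibitem[NT24]{NT} A.~Nikolov and H.~Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. ITCS, 2024.
\bibitem[Pet94]{Petrank} E.~Petrank. The hardness of approximation: gap location. \emph{Computational Complexity}, 1994.
\bibitem[WBLJ17]{WBLJ} T.~Wang, J.~Blocki, N.~Li, and S.~Jha. Locally differentially private protocols for frequency estimation. USENIX Security, 2017.
\bibitem[YB18]{YB} M.~Ye and A.~Barg. Optimal schemes for discrete distribution estimation under locally differential privacy. \emph{IEEE Trans. Inf. Theory}, 2018.
\end{thebibliography}

\end{document}
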